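\documentclass{article}
\usepackage[a4paper, total={6in, 8in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mathrsfs,cite}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\setU}{\mathcal U}
\newcommand{\setV}{\mathcal V}
\newcommand{\mA}{\boldsymbol A}
\newcommand{\mB}{\boldsymbol B}
\newcommand{\mJ}{\boldsymbol J}
\newcommand{\mX}{\boldsymbol X}
\newcommand{\mY}{\boldsymbol Y}
\newcommand{\mZ}{\boldsymbol Z}
\newcommand{\va}{\boldsymbol a}
\newcommand{\vb}{\boldsymbol b}
\newcommand{\vy}{\boldsymbol y}
\newcommand{\vz}{\boldsymbol z}
\newcommand{\zero}{\boldsymbol 0}
\newcommand{\rA}{\boldsymbol{\mathsf A}}
\newcommand{\rB}{\boldsymbol{\mathsf B}}
\newcommand{\rX}{\boldsymbol{\mathsf X}}
\newcommand{\ra}{\boldsymbol{\mathsf a}}
\newcommand{\rb}{\boldsymbol{\mathsf b}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\opP}{\operatorname{P}}
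\newcommand{\opE}{\operatorname{E}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\newcommand{\dimB}{\overline{\dim}_{\mathrm B}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\numberwithin{equation}{section}

\begin{document}

\title{A Short Proof of the Recovery Thresholds for\\
Matrices with Low Description Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the two main theorems of Riegler,
Koliander, Stotz, and B\"olcskei on the recovery of matrices from rank-$1$
measurements. These theorems provide thresholds in terms of Hausdorff dimension
for exact recovery and in terms of upper Minkowski dimension for H\"older
continuous recovery, each for deterministic and for random matrices. We derive
all four statements, with unchanged hypotheses and conclusions, from one
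inequality, which holds because a certain series has finite expectation. The
recovery mappings are given by explicit formulas.
\end{abstract}

\section{Introduction}

A matrix known to lie in a small set can often be identified from far fewer
linear measurements than it has entries. The classical instance is low-rank
matrix completion, but sparse matrices and matrices from fractal sets lead to
the same question.

Formally, let $\setU\subseteq\R^{m\times n}$, and let
$\mA=(\va_1\dots\va_k)\in\R^{m\times k}$ and
$\mB=(\vb_1\dots\vb_k)\in\R^{n\times k}$. An unknown $\mX\in\setU$ is observed
through the $k$ rank-$1$ measurements
\begin{equation}
\Phi_{\mA,\mB}(\mX)=(\va_1\tp\mX\vb_1\ \dots\ \va_k\tp\mX\vb_k)\tp .
\end{equation}
One asks how large $k$ must be for these numbers to determine $\mX$, and for
the reconstruction to be stable.

Cai and Zhang \cite{CZ} studied such measurements for low-rank matrices. For
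general bounded sets, thresholds in terms of Minkowski dimension were obtained
by Riegler, Stotz, and B\"olcskei \cite{RSB}, and stability estimates by Li,
Lee, and Bresler \cite{LLB}.

For unstructured linear measurements, Hunt and Kaloshin \cite{HK} established
H\"older continuity of the inverse on sets of small Minkowski dimension. Random
signals are treated in \cite{SRAB} (H\"older continuous recovery with small
error probability), in \cite{ABDKR,BGS1} (recovery with probability $1$), and
in \cite{BGS2} (pointwise H\"older continuity). These results concern almost
all linear maps, and therefore do not cover rank-$1$ measurements when
$m,n\geq2$.

The theorems proved here are due to Riegler, Koliander, Stotz, and B\"olcskei
\cite{RKSB}. Their proof \cite[Sections 5--8]{RKSB}, the only earlier one known
to us, begins with a small-ball estimate for a bilinear form on a product of
Euclidean balls. From it, two null-space properties are derived separately, one
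by stratifying $\setU$ according to the largest singular value and the other by
a dyadic decomposition and the Borel--Cantelli lemma. The statements on random
matrices then require a measurable selection argument from \cite{ABDKR} and a
further measurability argument from \cite{SRAB}.

\emph{Contributions.}
We replace these steps by a single inequality, Proposition~\ref{prp}, which
compares the unknown matrix with a fixed countable family of weighted points.
Neither $\setU$ nor any notion of dimension appears in it, and its proof
consists of a short Gaussian computation and Tonelli's theorem. The two theorems
correspond to two choices of the family. Since only countably many points are
involved, we never estimate the probability that some element of $\setU$ is
poorly measured, nor do we have to show that such events are measurable. The
recovery mappings are infima of continuous functions, and their regularity can
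be read off from the formulas. Only the definitions of the two dimensions and
basic integration theory are used.

The ingredients have well-known precedents. Averaging a negative power of a
projected distance over the projection is the method of Kaufman \cite{Ka}.
Lemma~\ref{lem}, which allows us to apply it, is a Gaussian moment counterpart
of the small-ball estimates in \cite{RSB,LLB,RKSB}. Merging covers at all scales
into one weighted family is a standard device in fractal geometry; see, e.g.,
the proof of \cite[Theorem 2.1]{FFK}. Both recovery mappings are based on
McShane's extension formula \cite{Mc}. What we add is the reduction of all four
statements, including the construction of a Borel recovery mapping, to
Proposition~\ref{prp}.

\emph{Organization of the paper.}
Section~\ref{sec:main} states the two theorems and the proposition.
Sections~\ref{sec:th1}--\ref{sec:th2} contain their proofs.

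\emph{Notation.}
Matrices and vectors are set in boldface and random quantities in sans-serif.
We write $\norm{\cdot}$ for the Euclidean norm of a vector and the Frobenius norm
of a matrix. We abbreviate $\Phi=\Phi_{\mA,\mB}$ and denote its operator norm by
$\norm{\Phi}$. The phrase ``a.a.\ $(\mA,\mB)$'' refers to Lebesgue measure on
$\R^{m\times k}\times\R^{n\times k}$. The $m\times n$ all-ones matrix is $\mJ$.
Inequalities, infima, and limits of matrices are understood entrywise, so that
\begin{equation}\label{eq:order}
\norm{\mX-\mY}\leq c\quad\text{implies}\quad \mX\leq\mY+c\mJ .
\end{equation}
With $\mathscr H^t$ denoting $t$-dimensional Hausdorff measure, the Hausdorff
dimension of $\setV$ is $\dimH(\setV)=\inf\{t\geq0:\mathscr H^t(\setV)=0\}$. For
nonempty bounded $\setV$, let $N_r(\setV)$ be the least number of open balls of
radius $r$ centered in $\setV$ that cover $\setV$. The upper Minkowski dimension
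is $\dimB(\setV)=\limsup_{r\to0}\log N_r(\setV)/\log(1/r)$.

\section{Main Results}\label{sec:main}

The first theorem concerns exact recovery and allows unbounded sets.

\begin{theorem}[{\cite[Theorem 2.1]{RKSB}}]\label{th1}
Let $\setU\subseteq\R^{m\times n}$ be nonempty.
\begin{enumerate}[label=\roman*)]
\item If $\dimH(\setU-\setU)<k$, then $\Phi$ is injective on $\setU$ for a.a.\
$(\mA,\mB)$.
\item Let $\setU$ be Borel with $\dimH(\setU)<k$, and let $\rX$ be a random
matrix with $\opP[\rX\in\setU]=1$. Then, for a.a.\ $(\mA,\mB)$, there is a Borel
mapping $g\colon\R^k\to\R^{m\times n}$ such that
$\opP[g(\Phi(\rX))\neq\rX]=0$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:th1}.\end{proof}

The role played by the null-space property in \cite{RKSB} is taken over by the
following result. It says that $\Phi$ shrinks the distance from the unknown
matrix to a point $\mY_j$ by no more than a prescribed factor $w_j$, up to a
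constant that does not depend on $j$.

\begin{proposition}\label{prp}
Let $(\mY_j,w_j)_j$ be a countable family in $\R^{m\times n}\times(0,\infty)$
with $\sum_j w_j^t<\infty$ for some $t\in(0,k)$, and let $\rX$ be any random
$m\times n$ matrix. Then, for a.a.\ $(\mA,\mB)$, almost every realization $\mX$
of $\rX$ admits an $M=M(\mA,\mB,\mX)\in\N$ such that
\begin{equation}\label{eq:key}
\norm{\mX-\mY_j}\leq\frac{M}{w_j}\,\norm{\Phi(\mX-\mY_j)},
\quad\text{for all $j$.}
\end{equation}
\end{proposition}
\begin{proof}See Section~\ref{sec:prp}.\end{proof}

The deterministic statements will follow by taking the constant matrix
$\rX=\zero$. The second theorem adds stability, under a hypothesis on the upper
Minkowski dimension.

\begin{theorem}[{\cite[Theorem 2.2]{RKSB}}]\label{th2}
Let $\setU\subseteq\R^{m\times n}$ be nonempty and bounded, and let
$\beta\in(0,1)$.
\begin{enumerate}[label=\roman*)]
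\item If $\dimB(\setU-\setU)<(1-\beta)k$, then, for a.a.\ $(\mA,\mB)$, there is
a $\beta$-H\"older continuous mapping $g\colon\R^k\to\R^{m\times n}$ such that
$g(\Phi(\mX))=\mX$ for all $\mX\in\setU$.
\item Let $\setU$ be Borel with $\dimB(\setU)<(1-\beta)k$, and let $\rX$ be a
random matrix with $\opP[\rX\in\setU]=1$. Then, for a.a.\ $(\mA,\mB)$ and every
$\varepsilon>0$, there is a $\beta$-H\"older continuous mapping
$g\colon\R^k\to\R^{m\times n}$ such that
$\opP[g(\Phi(\rX))\neq\rX]\leq\varepsilon$.
\end{enumerate}
\end{theorem}
\begin{proof}See Section~\ref{sec:th2}.\end{proof}

The recovery mapping constructed for Theorem~\ref{th1} does not depend on the
distribution of $\rX$, and the one for Theorem~\ref{th2} depends on it only
through the choice of a H\"older constant. The exceptional null set of pairs
$(\mA,\mB)$ may depend on the distribution.

\section{Proof of Theorem~\ref{th1}}\label{sec:th1}

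Put $\setV=\setU-\setU$ and $\rX=\zero$ for Item i), and $\setV=\setU$ for
Item ii). Choose $t$ with $\dimH(\setV)<t<k$. As $\mathscr H^t(\setV)=0$, for
every $\ell\in\N$ we can cover $\setV$ by countably many balls whose radii $r>0$
satisfy $\sum r^t<2^{-\ell}$. To the center of a ball of radius $r$ in the
$\ell$-th cover, assign the weight $\ell r$. Let $(\mY_j,w_j)_j$ list the centers
and weights of all these covers, with repetitions. Then
$\sum_j w_j^t\leq\sum_\ell\ell^t2^{-\ell}<\infty$, so Proposition~\ref{prp}
applies. Fix any $(\mA,\mB)$ for which its conclusion holds.

Given $\mZ\in\setV$, let $j_\ell$ be the index of a ball in the $\ell$-th cover
that contains $\mZ$. This ball has radius $w_{j_\ell}/\ell<2^{-\ell/t}$, and hence
\begin{equation}\label{eq:approx}
\mY_{j_\ell}\to\mZ
\quad\text{and}\quad
\frac{\norm{\Phi(\mZ-\mY_{j_\ell})}}{w_{j_\ell}}\leq\frac{\norm{\Phi}}{\ell}\to0,
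\quad\text{as $\ell\to\infty$.}
\end{equation}

To prove Item i), let $\mZ\in\setU-\setU$ satisfy $\Phi(\mZ)=\zero$. By
\eqref{eq:key} with $\mX=\zero$ and by \eqref{eq:approx},
\begin{equation}
\norm{\mY_{j_\ell}}
\leq\frac{M}{w_{j_\ell}}\norm{\Phi(\mY_{j_\ell})}
=\frac{M}{w_{j_\ell}}\norm{\Phi(\mZ-\mY_{j_\ell})}\to0 .
\end{equation}
Thus $\mZ=\lim_\ell\mY_{j_\ell}=\zero$, and the linear map $\Phi$ is injective on
$\setU$.

For Item ii), define
\begin{equation}\label{eq:borel}
g(\vy)=\lim_{M\to\infty}\ \inf_j\Big(\mY_j+\frac{M}{w_j}\,
\norm{\vy-\Phi(\mY_j)}\,\mJ\Big),\quad\vy\in\R^k ,
\end{equation}
where $M$ runs through $\N$ and infinite entries of the limit are replaced by
$0$. The limit exists in $[-\infty,\infty]^{m\times n}$ because the infimum is
nondecreasing in $M$. The mapping $g$ is Borel because each infimum is taken over
countably many continuous functions.

Almost every realization $\mX$ of $\rX$ lies in $\setU$ and satisfies
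\eqref{eq:key} for all sufficiently large $M$. For such $\mX$ and $M$, take
$\vy=\Phi(\mX)$. Every matrix under the infimum in \eqref{eq:borel} is then at
least $\mX$, by \eqref{eq:key} and \eqref{eq:order}. A sequence of these matrices
converges to $\mX$, by \eqref{eq:approx} with $\mZ=\mX$. The infimum therefore
equals $\mX$ for all sufficiently large $M$, and $g(\Phi(\mX))=\mX$.\qed

\section{Proof of Proposition~\ref{prp}}\label{sec:prp}

Define a Borel function $\rho$ with values in $[0,\infty]$ by
$\rho(\mA,\mB,\zero)=0$ and
\begin{equation}
\rho(\mA,\mB,\mZ)=\frac{\norm{\mZ}}{\norm{\Phi_{\mA,\mB}(\mZ)}},
\quad\text{for $\mZ\neq\zero$,}
\end{equation}
with the convention $1/0=\infty$. Let all entries of $\rA=(\ra_1\dots\ra_k)$ and
$\rB=(\rb_1\dots\rb_k)$ be standard Gaussian, independent of each other and of
$\rX$, and set
\begin{equation}
\mathsf S=\sum_j w_j^t\,\rho(\rA,\rB,\rX-\mY_j)^t .
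\end{equation}
Integrating over $(\rA,\rB)$ first, we obtain
$\opE[\mathsf S]\leq C\sum_jw_j^t<\infty$ from Tonelli's theorem and
Lemma~\ref{lem} below. Consequently, for almost every realization of $(\rA,\rB)$,
the sum $\mathsf S$ is finite for almost every realization of $\rX$. Whenever it
is finite, \eqref{eq:key} holds for every $M\geq\mathsf S^{1/t}$, as no summand
exceeds $\mathsf S$. Finally, $(\rA,\rB)$ has a strictly positive density, so its
distribution has the same null sets as Lebesgue measure.\qed

\begin{lemma}\label{lem}
For $t\in(0,k)$ and $\rA,\rB$ as above, there is a $C<\infty$ such that
$\opE[\rho(\rA,\rB,\mZ)^t]\leq C$ for all $\mZ\in\R^{m\times n}$.
\end{lemma}
\begin{proof}
The case $\mZ=\zero$ is trivial, so by scale invariance we may assume that
$\norm{\mZ}=1$. Then $\mZ$ has a row $\vz\tp$ with $\norm{\vz}\geq m^{-1/2}$. Put
$\theta=t/k$ and $c=\opE[|\mathsf u|^{-\theta}]$ for a standard Gaussian scalar
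$\mathsf u$, and note that $c<\infty$ because $\theta<1$. Given $\rb_i$, the
variable $\ra_i\tp\mZ\rb_i$ is centered Gaussian with standard deviation
$\norm{\mZ\rb_i}\geq|\vz\tp\rb_i|$. In turn, $\vz\tp\rb_i$ is centered Gaussian
with standard deviation $\norm{\vz}$. Hence
\begin{equation}
\opE\big[|\ra_i\tp\mZ\rb_i|^{-\theta}\big]
=c\opE\big[\norm{\mZ\rb_i}^{-\theta}\big]
\leq c\opE\big[|\vz\tp\rb_i|^{-\theta}\big]
=c^2\norm{\vz}^{-\theta}\leq c^2m^{\theta/2}.
\end{equation}
The $k$ entries of $\Phi_{\rA,\rB}(\mZ)$ are independent, and each is at most
$\norm{\Phi_{\rA,\rB}(\mZ)}$ in absolute value. Therefore
\[
\opE\big[\norm{\Phi_{\rA,\rB}(\mZ)}^{-t}\big]
\leq\prod_{i=1}^k\opE\big[|\ra_i\tp\mZ\rb_i|^{-\theta}\big]
\leq c^{2k}m^{t/2}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{th2}}\label{sec:th2}

Again put $\setV=\setU-\setU$ and $\rX=\zero$ for Item i), and $\setV=\setU$ for
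Item ii). In both cases, $\setV$ is bounded and $\rX\in\setV$ almost surely.
Choose $s$ and $t<k$ with $\dimB(\setV)<s<(1-\beta)t$. For every
$r\in\{1,\frac12,\frac14,\dots\}$, cover $\setV$ by $N_r(\setV)$ balls of radius
$r$, and assign the weight $r^{1-\beta}$ to their centers. Since
$N_r(\setV)\leq r^{-s}$ for small $r$, the resulting family $(\mY_j,w_j)_j$
satisfies
\begin{equation}
\sum_jw_j^t=\sum_{\ell\geq0}N_{2^{-\ell}}(\setV)\,2^{-\ell(1-\beta)t}<\infty .
\end{equation}
Fix any $(\mA,\mB)$ for which the conclusion of Proposition~\ref{prp} holds.

We claim that if $\mX\in\setV$ satisfies \eqref{eq:key} for some $M$, then, for
all sufficiently large $L\in\N$,
\begin{equation}\label{eq:holder}
\norm{\mX-\mZ}\leq L\,\norm{\Phi(\mX-\mZ)}^\beta,
\quad\text{for all $\mZ\in\setV$.}
\end{equation}
Indeed, let $\mZ\in\setV$ and $\delta=\norm{\Phi(\mX-\mZ)}$. If $\delta>1$, any
$L\geq\operatorname{diam}(\setV)$ will do. Otherwise, let
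$r\in\{1,\frac12,\frac14,\dots\}$ satisfy $r\geq\delta$, and pick $j$ with
$\norm{\mZ-\mY_j}<r$ and $w_j=r^{1-\beta}$. By \eqref{eq:key} and the triangle
inequality,
\begin{equation}
\norm{\mX-\mZ}\leq r+\norm{\mX-\mY_j}
\leq r+Mr^{\beta-1}\big(\delta+\norm{\Phi}r\big)
\leq\big(1+M+M\norm{\Phi}\big)r^\beta .
\end{equation}
Take $r<2\delta$ if $\delta>0$, and let $r\to0$ if $\delta=0$. In either case,
any $L\geq2(1+M+M\norm{\Phi})$ will do, which proves the claim.

Now define, for $L\in\N$,
\begin{equation}\label{eq:mcshane}
g_L(\vy)=\inf_{\mZ\in\setU}\Big(\mZ+L\,\norm{\vy-\Phi(\mZ)}^\beta\,\mJ\Big),
\quad\vy\in\R^k .
\end{equation}
Each entry of $g_L$ is finite, as $\setU$ is nonempty and bounded. It is an
infimum of $\beta$-H\"older continuous functions with common constant $L$, as
$|u^\beta-v^\beta|\leq|u-v|^\beta$ for $u,v\geq0$. Thus $g_L$ is $\beta$-H\"older
continuous on $\R^k$. Moreover, for $\mX\in\setU$,
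\begin{equation}\label{eq:exact}
\norm{\mX-\mZ}\leq L\,\norm{\Phi(\mX-\mZ)}^\beta\ \text{ for all $\mZ\in\setU$}
\quad\text{implies}\quad g_L(\Phi(\mX))=\mX .
\end{equation}
This is because, at $\vy=\Phi(\mX)$, every matrix under the infimum in
\eqref{eq:mcshane} is then at least $\mX$ by \eqref{eq:order}, with equality for
$\mZ=\mX$.

For Item i), \eqref{eq:holder} with $\mX=\zero$ yields an $L$ such that
$\norm{\mZ}\leq L\norm{\Phi(\mZ)}^\beta$ for all $\mZ\in\setU-\setU$. By
\eqref{eq:exact}, the mapping $g=g_L$ recovers every element of $\setU$.

For Item ii), \eqref{eq:holder} and \eqref{eq:exact} show that, almost surely,
$g_L(\Phi(\rX))=\rX$ for all sufficiently large $L$. By dominated convergence,
$\opP[g_L(\Phi(\rX))\neq\rX]\to0$ as $L\to\infty$. Given $\varepsilon>0$, we can
therefore take $g=g_L$ with $L$ large enough.\qed

\end{document}
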